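# A short proof of the convergence rate of nonlinear wavelet thresholding in a log-Euclidean manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Bailly and von Sachs on wavelet thresholding of curves of symmetric positive definite (SPD) matrices. A curve with $N$ continuous derivatives, $N$ odd, is observed at $n=2^J$ equidistant points under centred i.i.d. log-additive noise of finite variance. Its average-interpolation wavelet coefficients of order $N$ are thresholded on a bounded number of scales starting at $\lfloor J/(2N+1)\rfloor$. Coarser coefficients are kept and finer ones are discarded. The theorem gives a mean-squared error of order $n^{-2N/(2N+1)}$, both for the coefficients and for the reconstructed curve. We obtain both assertions from one geometric sum, using a stability bound for the refinement step that we prove by elementary means. The argument also gives the rate at every sampling point, up to the boundary, and it covers every thresholding rule that does not increase the Frobenius norm of a coefficient.

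**Keywords:** Nonlinear wavelet thresholding, log-Euclidean metric, average-interpolation, stability of subdivision.

## 1 Introduction

This paper concerns the denoising of a curve of SPD matrices, such as a covariance matrix that changes over time. Intrinsic wavelet estimators suit this task because they remain positive definite whatever is done to their symmetric wavelet coefficients. They build on the average-interpolation (AI) scheme of Donoho [5], which Chau and von Sachs [2] transferred to positive definite matrices, together with rates for *linear* thresholding. For *nonlinear* thresholding in the log-Euclidean metric, the rate is the main theoretical result of Bailly and von Sachs [1, Theorem 3.5]. We reprove that theorem here.

The proof in [1, Supplement D.8] treats the coefficients and the curve separately. It imports its basic estimates from [2]. For the curve, it carries stochastic error terms through the matrix exponential and logarithm, scale by scale, in three regimes. A constant is absorbed at each step although the number of steps grows with $n$, so a uniform bound on repeated refinement is implicitly needed. In their work on linear estimators, Rademacher, Krebs and von Sachs [10] control repeated refinement through infinite products of transition matrices. For this they appeal to convergence theorems of Donoho and of Daubechies and Lagarias.

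We simplify the argument in two respects.

- We measure the logarithms of all quantities in a single norm, the largest root mean square over locations. The error then obeys an exact linear recursion, and both assertions follow by summing one bound over the scales. No matrix expansions, stochastic order symbols or properties of individual thresholding rules are needed.

- We prove the required uniform bound directly, for all odd orders and including the boundary. It comes from a one-step contraction of $N$-th differences, and needs no limit function, Fourier estimate or spectral radius.

The tools have precedents. The additive decomposition of the coefficients is due to Wachel [11], and the split into three ranges of scales is that of [1]. Passing to a scheme for differences is a classical device of Dyn, Gregory and Levin [6]. The polynomial in (10) below, and the way it is identified, are those of Daubechies [3, Section 6.1]. Comparing successive piecewise polynomials is Floater's approach to interpolatory schemes [7]; it takes the place of the order-by-order reduction in [4, 8]. Polynomial extrapolation at the boundary goes back to [5], and it is well known that stable refinement yields stable reconstruction (see, e.g., [9]). What we contribute is the assembly of these ideas into a short proof that assumes none of those results.

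The rest of this section fixes the transform and the estimator. Section 2 states the stability bound, Section 3 states the theorem, and Section 4 concludes. All proofs are in Appendix A.

### 1.1 Preliminaries

**Notation.** Fix $N=2M+1$ with $M\ge0$. The letter $C$ denotes constants that depend only on $N$. The cells of scale $j$ are $I_{j,k}=2^{-j}[k,k+1)$. For a sequence $x$ in a real normed space $(V,|\cdot|)$ we write
$$\|x\|=\sup_k|x_k|,\qquad (\nabla x)_k=x_k-x_{k-1}.$$

The words *polynomial function* and *polynomial sequence* always refer to degree less than $N$. The map $p\mapsto\big(k\mapsto\int_k^{k+1}p\big)$ preserves leading terms. Hence, at any scale, cell averaging is a bijection from polynomial functions onto polynomial sequences. In particular, a polynomial function is uniquely determined by freely prescribed averages on $N$ consecutive cells.

**Log-Euclidean manifold.** The matrix logarithm is an isometry from the SPD matrices $\mathrm{Sym}^+(d)$, with the log-Euclidean metric, onto the symmetric matrices $\mathrm{Sym}(d)$ with the Frobenius norm. Thus $\delta_{\mathrm L}(S_1,S_2)=\|\log S_1-\log S_2\|_F$. Geodesic midpoints become arithmetic means, and covariant derivatives of a curve $f$ become ordinary derivatives of $\log f$.

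### 1.2 The wavelet transform and the estimator

#### 1.2.1 Average-interpolation in logarithmic coordinates

A sequence of scale $j$ is a vector $x=(x_k)_{0\le k<2^j}$. Suppose that $2^j\ge N$. The *stencil* of $k$ consists of the $N$ available indices nearest to $k$. It is $k-M,\dots,k+M$ in the interior, and the first or last $N$ indices near the boundary. This is the procedure of [2, Section 2.1.1], which [1] adopts.

Let $Px$ be the function on $[0,1)$ that agrees on each $I_{j,k}$ with the polynomial function whose average on $I_{j,l}$ is $x_l$ for every $l$ in the stencil of $k$. The *refinement* $Rx$ is the sequence of averages of $Px$ on the cells of scale $j+1$. Three properties follow from the definition.

- **(R1)** The averages of $Px$ at scale $j$ are $x$. Hence $(Rx)_{2k}+(Rx)_{2k+1}=2x_k$.
- **(R2)** If $x$ consists of the averages of a polynomial function $p$, then $Px=p$.
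- **(R3)** $\|Rx\|\le\sup|Px|\le C\|x\|$, since up to translation and dilation there are only $N$ stencil configurations.

On the finitely many scales with $2^j<N$ the order is lowered to fit. There we use only (R1) and (R3).

**Forward transform.** Start from SPD matrices $M_{J,k}$, $0\le k<n=2^J$. The logarithms $x_{j,k}=\log M_{j,k}$ of the midpoint pyramid are given by $x_{j-1,k}=(x_{j,2k}+x_{j,2k+1})/2$. The predicted midpoints have logarithms $Rx_{j-1}$. The *details* and the *whitened wavelet coefficients* are
$$t_j=x_j-Rx_{j-1},\qquad \mathfrak D_{j,k}=2^{-j/2}\,t_{j,2k+1},\qquad 1\le j\le J,\quad 0\le k<2^{j-1}. \tag{1}$$
By (R1), $t_{j,2k}=-t_{j,2k+1}$.

**Backward transform.** Given modified coefficients $\widehat{\mathfrak D}^*_{j,k}$, put $\widehat t_{j,2k+1}=-\widehat t_{j,2k}=2^{j/2}\widehat{\mathfrak D}^*_{j,k}$. By (R1), the prediction and completing steps of [1, Section 1.2.2] together read
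$$\widehat x_0=x_0,\qquad \widehat x_j=R\widehat x_{j-1}+\widehat t_j,\qquad \widehat M^*_{J,k}=\exp(\widehat x_{J,k}). \tag{2}$$

#### 1.2.2 Regression model and thresholding

**Assumption 1.** *The observations are*
$$M_{J,k}=\exp\big(\log f(u_k)+\xi_k\big),\qquad u_k=(k+1)/n,\quad 0\le k<n.$$
*The curve $f:[0,1]\to\mathrm{Sym}^+(d)$ has $N$ continuous derivatives, and $K:=\sup_u\|(\log f)^{(N)}(u)\|_F$. The $\xi_k$ are i.i.d. centred random symmetric matrices with $\sigma^2:=\mathbf E\|\xi_0\|_F^2<\infty$.*

This is the model of [1, Definition 1.1]. A superscript $f$ marks quantities computed from the noise-free samples, so that $M^f_{J,k}=f(u_k)$. For scales $J_0\le J_1\le J$, the hybrid estimator of [1, equation (23)] uses
$$\widehat{\mathfrak D}^*_{j,k}=\begin{cases}\mathfrak D_{j,k},& j<J_0,\\ \widehat{\mathfrak D}_{j,k},& J_0\le j<J_1,\\ 0,& j\ge J_1.\end{cases} \tag{3}$$

**Assumption 2.** *The thresholded coefficients $\widehat{\mathfrak D}_{j,k}$ are random symmetric matrices with $\|\widehat{\mathfrak D}_{j,k}\|_F\le\|\mathfrak D_{j,k}\|_F$.*

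*Remark 1.* The trace, upper-sum, elementwise and chi-squared rules of [1, Section 3.2] all multiply each matrix entry by $0$ or $1$, so they satisfy Assumption 2. The decisions may depend on the whole sample. Estimated thresholds and tree constraints are therefore included.

## 2 Stability of average-interpolation

We first consider sequences indexed by $\mathbb Z$, for which $P$ and $R$ are defined with centred stencils throughout. Refinement contracts their $N$-th differences.

**Lemma 2.1** (Contraction of differences). *Let $N\ge3$. Every sequence $x:\mathbb Z\to V$ satisfies*
$$\|\nabla^NRx\|\le\rho\,\|\nabla^Nx\|,\qquad\text{where }\ \rho=4^{-M}\binom{2M+1}{M}<1 .$$

The $N$-th differences measure how far $x$ is from being a polynomial sequence, and polynomials are refined exactly. This leads to the following bound on the interval.

**Proposition 2.2** (Stability). *Let $N\ge1$ be odd, and let $x$ be a $V$-valued sequence of scale $j$ with $2^j\ge N$. Then*
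$$\|R^mx\|\le C\|x\|\qquad\text{for all } m\ge0 .$$

*Remark 2.* Some bound of this kind is unavoidable. Take $f\equiv I_d$, $\sigma>0$, and the rule that discards every coefficient with $j\ge J_0$. The averaged risk of the curve then equals $\sigma^22^{J_0-1}/n$ times the mean squared Euclidean norm of the rows of $R^{J-J_0+1}$. The rate in Theorem 3.2 forces this last factor to stay bounded. Iterating (R3) is not enough: already for $N=3$, the interior weights $(\pm\frac18,1,\mp\frac18)$ have absolute sum $5/4$.

## 3 Nonlinear wavelet regression for SPD matrices

From now on $V$ is the space of square-integrable random symmetric matrices, so that
$$\|x\|=\max_k\big(\mathbf E\|x_k\|_F^2\big)^{1/2}.$$

### 3.1 Signal and noise in the coefficients

The forward transform is linear in logarithmic coordinates. Hence $x_j=x_j^f+x_j^\xi$ and $t_j=t_j^f+t_j^\xi$, where the superscript $\xi$ marks the transform of the noise sequence.

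**Proposition 3.1** (Size of signal and noise). *Under Assumption 1,*
$$\|x_j^\xi\|\le\sigma(2^j/n)^{1/2}\quad(0\le j\le J),\qquad \|t_j^\xi\|\le C\sigma(2^j/n)^{1/2}\quad(1\le j\le J). \tag{4}$$
*If $j\le J$ and $2^{j-1}\ge N$, then also*
$$\|t_j^f\|\le CK\,2^{-Nj}. \tag{5}$$

### 3.2 Consistency of the threshold estimator

**Theorem 3.2** (Rates of convergence). *Let $N\ge1$ be odd and let Assumptions 1 and 2 hold. Let $J_0\le J_1\le J$ with $2^{J_0-1}\ge N$, and put*
$$B=\sigma\,(2^{J_1}/n)^{1/2}+K\,2^{-NJ_0}.$$
*Then*
$$\sum_{j,k}\mathbf E\|\widehat{\mathfrak D}^*_{j,k}-\mathfrak D^f_{j,k}\|_F^2\le CB^2, \tag{6}$$
$$\frac1n\sum_{k=0}^{n-1}\mathbf E\big[\delta_{\mathrm L}^2(\widehat M^*_{J,k},M^f_{J,k})\big]\le\max_k\mathbf E\big[\delta_{\mathrm L}^2(\widehat M^*_{J,k},M^f_{J,k})\big]\le CB^2. \tag{7}$$
*In particular, if $J_0=\lfloor J/(2N+1)\rfloor$ and $J_1-J_0$ stays bounded, then the left-hand sides of (6) and (7) are $O(n^{-2N/(2N+1)})$ as $n\to\infty$.*

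*Remark 3.* The last sentence is Theorem 3.5 of [1], with (6) and (7) giving its equations (24) and (25). The condition written $2^{J_0}\sim2^{J_1}$ there says that $J_1-J_0$ is bounded. The choice $J_1=J_0$ gives linear thresholding.

*Remark 4.* Gaussianity is not used, and independence enters only through the first inequality of (4). That inequality, and with it the theorem, holds for any centred noise with $\sum_l|\mathbf E\langle\xi_k,\xi_l\rangle_F|\le\sigma^2$ for all $k$. Also, $\log f$ is Lipschitz, so the curve estimator equal to $\widehat M^*_{J,k}$ on $I_{J,k}$ has integrated mean-squared error $O(B^2+n^{-2})$.

## 4 Conclusion

In the log-Euclidean signal-plus-noise model, the rate of the hybrid threshold estimator rests on three facts. The noise in the details grows geometrically with the scale, the signal decays geometrically, and repeated refinement is bounded. Of the thresholding rule we need only that it shrinks. We have not treated the extensions to sample covariance pilots and to the affine-invariant metric that are discussed in [1, Remark 10]. The former requires separate control of the bias of the pilot, and in the latter the recursion (2) is no longer linear.

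## A Proofs of the main results

### A.1 Proof of Lemma 2.1

*Proof.* On $\mathbb Z$ we have $(Rx)_i=\sum_ka_{i-2k}x_k$, with real weights $a_i$ supported in $-2M\le i\le2M+1$. In terms of generating functions, $R$ sends $x(z)$ to $a(z)x(z^2)$, and $\nabla$ is multiplication by $1-z$.

The sequence $s$ with generating function $(1-z)^{-N}$ is zero for $k<0$ and polynomial for $k\ge0$. By (R2), $Rs$ is zero far to the left and polynomial far to the right. So $\nabla^NRs$ has finite support, and its generating function
$$q(z)=\frac{(1-z)^Na(z)}{(1-z^2)^N}=\frac{a(z)}{(1+z)^N}$$
is a Laurent polynomial. Its exponents lie in $[-2M,0]$. The identity $(1-z)^Na(z)=q(z)(1-z^2)^N$ says that
$$(\nabla^NRx)_i=\sum_kq_{i-2k}(\nabla^Nx)_k \tag{8}$$
for every $x$. It therefore suffices to show that $\sum_i|q_i|\le\rho$.

Put $y=-(1-z)^2/(4z)$, so that $1-y=(1+z)^2/(4z)$. By (R1), $a_{2k}+a_{2k+1}$ equals $2$ for $k=0$ and vanishes otherwise. Hence
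$$b(z):=(1+z^{-1})a(z)=4^{M+1}(1-y)^{M+1}z^Mq(z)\quad\text{satisfies}\quad b(z)+b(-z)=4 . \tag{9}$$
Since $b(-z)$ is divisible by $(1-z)^{2M+2}$, we get $4^Mz^Mq(z)=(1-y)^{-M-1}+O((z-1)^{2M+2})$ as $z\to1$. By the binomial series,
$$4^Mz^Mq(z)=\sum_{i=0}^M\binom{M+i}{i}y^i \tag{10}$$
holds up to an error $O((z-1)^{2M+2})$. Both sides of (10) have exponents in $[-M,M]$, so their difference is $z^{-M}$ times a polynomial of degree at most $2M$. It has a zero of order $2M+2$ at $z=1$, and must therefore vanish. Thus (10) is exact.

The sum of the absolute values of the coefficients of a Laurent polynomial is submultiplicative. It equals $1$ for $y=\frac12-\frac14z-\frac14z^{-1}$. Consequently
$$\sum_i|q_i|\le4^{-M}\sum_{i=0}^M\binom{M+i}{i}=4^{-M}\binom{2M+1}{M}=\rho .$$
Finally, $\rho<1$ because $\binom{2M+1}{M}+\binom{2M+1}{M+1}<2^{2M+1}$ for $M\ge1$. ∎

### A.2 Proof of Proposition 2.2

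*Proof.* For $N=1$, refinement merely repeats each entry. Let $N\ge3$.

**One step on $\mathbb Z$.** We claim that every sequence $x:\mathbb Z\to V$, at any scale $j$, satisfies
$$\sup_{\mathbb R}|PRx-Px|\le C\|\nabla^Nx\| . \tag{11}$$
On $I_{j,k}$, the function $PRx-Px$ is a combination of $x_{k-2M},\dots,x_{k+2M}$ with weights bounded by $C$. Subtract from $x$ the polynomial sequence that agrees with it at $k-M,\dots,k+M$. This does not change $\nabla^Nx$, and by (R2) it does not change $PRx-Px$. Now $x$ vanishes at these $N$ indices. The other $2M$ entries of the window are recovered one at a time from $\nabla^Nx$, so they are bounded by $C\|\nabla^Nx\|$. This proves (11).

**Extension from the interval.** Let $x$ be as in the proposition, and let $p$ be the polynomial function whose first $N$ cell averages are $x_0,\dots,x_{N-1}$. Extend $x$ to $k<0$ by the cell averages of $p$. Extend it to the right in the same way from its last $N$ entries, and call the result $\bar x$.

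For $k\le M$, the centred stencil contains only indices up to $N-1$. Hence $P\bar x=p$ on these cells, in agreement with the boundary rule. It follows that $(R\bar x)_i$ is a cell average of $p$ for every $i\le2M+1$, a range that includes the first $N$ indices of the finer scale. The same reasoning applies on the right. Thus $P\bar x=Px$ on $[0,1)$, and $R\bar x$ is the extension of $Rx$. By induction, $R^m\bar x$ is the extension of $R^mx$.

Any $N+1$ consecutive indices that are not all in $\{0,\dots,2^j-1\}$ lie in one of the two ranges where $\bar x$ is polynomial. Therefore $\|\nabla^N\bar x\|\le2^N\|x\|$.

**Summation.** By (R1), the entries of $R^mx$ are averages of $PR^m\bar x$ over cells in $[0,1)$. Telescoping with (11), and then using (R3) and Lemma 2.1, we obtain
$$\|R^mx\|\le\sup_{[0,1)}|Px|+C\sum_{i=0}^{m-1}\|\nabla^NR^i\bar x\|\le C\|x\|+\frac{C\,2^N}{1-\rho}\,\|x\|. \qquad ∎$$

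### A.3 Proof of Proposition 3.1

*Proof.* Each entry of $x_j^\xi$ is the mean of $n/2^j$ independent centred noise matrices. This gives the first inequality in (4), and the second follows from (1) and (R3).

For (5), put $g=\log f$. An entry of $t_j^f$ is a linear combination of samples $g(u_l)$, with weights of absolute sum at most $C$. The points $u_l$ involved lie in the closure of the union of $N$ consecutive cells of scale $j-1$, an interval of length $N2^{1-j}$.

This combination vanishes when $g$ is a polynomial function. Indeed, the samples then form a polynomial sequence, so they are the scale-$J$ averages of some polynomial function $p$. Both $x^f_{j-1}$ and $x^f_j$ then consist of averages of $p$, and (R2) applies.

For general $g$ we may therefore subtract its Taylor polynomial of degree $N-1$ on the interval above. The remainder has norm at most $K(N2^{1-j})^N/N!$, which gives (5). ∎

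### A.4 Proof of Theorem 3.2

*Proof.* Let $h_j=\widehat t_j-t_j^f$. By (3), $h_j=t_j^\xi$ for $j<J_0$ and $h_j=-t_j^f$ for $j\ge J_1$. On the scales in between, Assumption 2 gives $\|h_j\|\le\|t_j\|+\|t_j^f\|\le\|t_j^\xi\|+2\|t_j^f\|$. By Proposition 3.1 and the summation of two geometric series,
$$\sum_{j=1}^J\|h_j\|\le\sum_{j<J_1}\|t_j^\xi\|+2\sum_{j\ge J_0}\|t_j^f\|\le CB . \tag{12}$$

Scale $j$ carries $2^{j-1}$ coefficients, with errors $2^{-j/2}h_{j,2k+1}$. The left-hand side of (6) is thus at most $\sum_j\|h_j\|^2\le\big(\sum_j\|h_j\|\big)^2$, and (6) follows from (12).

For the curve, put $e_j=\widehat x_j-x_j^f$. Equations (1) and (2) give $e_j=Re_{j-1}+h_j$. No coefficient is altered below scale $J_0$, so $e_{J_0-1}=x^\xi_{J_0-1}$. Hence
$$e_J=R^{J-J_0+1}x^\xi_{J_0-1}+\sum_{j=J_0}^JR^{J-j}h_j .$$
Proposition 2.2, (4) and (12) yield $\|e_J\|\le CB$. This is (7), because $\delta_{\mathrm L}(\widehat M^*_{J,k},M^f_{J,k})=\|e_{J,k}\|_F$.

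Finally, let $J_0=\lfloor J/(2N+1)\rfloor$ with $J_1-J_0$ bounded. Then $2^{J_0-1}\ge N$ for large $n$, and both $2^{J_0}$ and $2^{J_1}$ are of exact order $n^{1/(2N+1)}$. Therefore $B^2=O(n^{-2N/(2N+1)})$. ∎
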